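# Permutation simulation–extrapolation for microarray variance functions: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

**Summary.** When each gene has few replicates, a variance–mean relationship must be fitted without knowing the means. Wang, Ma and Carroll proposed permutation simulation–extrapolation for this purpose. They showed that, in the constant coefficient of variation and quadratic models, the large sample limits of its moment and regression estimators extrapolate to the true parameters. We give a short proof in their setting: normal errors, at least three replicates, and independent, identically distributed means that have a finite fourth moment and identify the parameters. The pseudo-data belong to a one-parameter family of distributions, and the extrapolation point is the member whose predictor has no error. The limits therefore need not be calculated. The same argument covers the ordinary simulation–extrapolation moment estimator.

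*Keywords*: Heteroscedasticity; Measurement error; Microarray; Simulation–extrapolation; Variance function estimation

## 1. Introduction

A microarray study measures thousands of genes, each only a few times. Information about variability can be pooled across genes by modelling the variance as a function of the mean expression level. Two standard choices are the constant coefficient of variation model (Chen *et al.*, 1997) and the quadratic model (Rocke and Durbin, 2001). Fitting either with sample means in place of true means produces a bias that persists however many genes there are.

Wang *et al.* (2009), henceforth WMC, studied this bias by simulation–extrapolation (SIMEX), which is due to Cook and Stefanski (1994). They found that ordinary SIMEX corrects the moment estimators but not the regression estimators. Their remedy, permutation SIMEX, holds out one replicate at a time, and their theorem 2 states that it corrects both. They prove this by deriving six limits in closed form, in their lemmas 3 and 6, and evaluating each at the extrapolation point. The algebra is given in a separate supplement.

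Our observation is that the extrapolation point, although it cannot be simulated from the data, corresponds to an actual probability distribution. In that distribution the predictor is the true mean, so the estimators have the correct limits. Two facts then suffice.

(a) The pseudo-data have an explicit distribution, indexed by a single number $t$, whatever random contrasts are drawn.

(b) The moments on which the estimators depend are polynomials in $t$, so extrapolating them gives their actual values at $t=0$.

The ingredients have earlier sources. The principle that SIMEX continues a family of normal errors to zero variance is from Cook and Stefanski (1994) and Stefanski and Cook (1995). Devanarayan and Stefanski (2002) introduced the random contrasts and the resulting normal pseudo-measurements. WMC noted the conditional independence of the held-out replicate, and Spicker *et al.* (2021) analysed SIMEX by treating the estimator as a functional of a distribution. The closest related result is that of Carroll and Wang (2008), who established consistency of permutation SIMEX for a non-parametric variance function. Our contribution is to apply the principle to the joint law of predictor and response, so that one argument replaces the six calculations. We have not seen the supplement to WMC or the proofs of Carroll and Wang (2008); our comparison is with the argument documented in the published text of WMC.

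Section 2 gives the model and assumptions. Section 3 proves theorem 2 of WMC, using only the strong law of large numbers and elementary properties of the normal distribution. Section 4 deduces their theorem 1 on ordinary SIMEX, making explicit the conditions for its asymptotic normality clause. Section 5 contains a brief discussion. Appendix A recovers the closed form limits and corrects three of the printed expressions. The semiparametric estimator of WMC is a separate method, which we do not consider.

## 2. The model

The $j$th replicate for gene $i$ is

$$
Y_{i,j}=X_i+g^{1/2}(X_i)\,\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}
$$

The unobserved means $X_i$ are independent copies of a random variable $X$. The $\varepsilon_{i,j}$ are standard normal, independent of each other and of the means. The variance function is either

$$
g(x)=\theta x^2,\qquad \theta\ge 0, \tag{2}
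$$

or

$$
g(x)=\alpha+\beta x^2,\qquad \alpha\ge0,\quad \beta\ge 0. \tag{3}
$$

We assume that $E(X^4)<\infty$, that $E(X^2)>0$ in model (2) and that $\operatorname{var}(X^2)>0$ in model (3). These conditions, which are tacit in WMC, ensure that the moments below exist and that the denominators are non-zero. For the moment estimator of $\theta$, a finite second moment suffices for consistency, with the same proofs. Limits are taken as $n\to\infty$, with $m$ and the number $B$ of simulations fixed.

For a predictor $W$, a response $S$ and a constant $\kappa$, define the moment (M) and regression (R) functionals

$$
\begin{aligned}
\theta_{\rm M}&=\frac{E(S)}{E(W^2)}, &\qquad \theta_{\rm R}&=\frac{E(W^2S)}{E(W^4)},\\
\beta_{\rm M}&=\left[\frac{\{\kappa E(S^2)-E(S)^2\}_+}{\operatorname{var}(W^2)}\right]^{1/2}, &\qquad \beta_{\rm R}&=\frac{\operatorname{cov}(W^2,S)}{\operatorname{var}(W^2)},
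\end{aligned} \tag{4}
$$

and

$$
\alpha_{\rm M}=E(S)-\beta_{\rm M}E(W^2),\qquad \alpha_{\rm R}=E(S)-\beta_{\rm R}E(W^2). \tag{5}
$$

Here $u_+=\max(u,0)$. Each functional depends only on the five moments

$$
\mu=E(S,\;S^2,\;W^2,\;W^4,\;W^2S),
$$

and is continuous in $\mu$ wherever its denominator is positive. Its *sample version* replaces $\mu$ by the corresponding averages over the genes, and is set to 0 if the denominator vanishes. This convention and the positive part only assign values where the formulae of WMC are undefined.

## 3. The permutation simulation–extrapolation estimator

Let $m\ge3$ and $\zeta\ge0$. The algorithm of WMC can be written as follows.

*Step 1*: independently for each $b=1,\dots,B$, each $i$ and each $j$, and independently of model (1), draw $m-1$ standard normal variables. Centre and scale them to obtain a contrast $(c_k)_{k\ne j}$ with $\sum c_k=0$ and $\sum c_k^2=1$.

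*Step 2*: with $a_k=1/(m-1)+\{\zeta/(m-1)\}^{1/2}c_k$, form

$$
W^{(j)}_{b,i}(\zeta)=\sum_{k\ne j}a_kY_{i,k},\qquad S^{(j)}_{b,i}(\zeta)=\{Y_{i,j}-W^{(j)}_{b,i}(\zeta)\}^2. \tag{6}
$$

*Step 3*: for each $(b,j)$, compute the sample versions of (4) from the $n$ pairs (6), with $\kappa=1/3$, and average over $(b,j)$. Obtain the intercepts from (5), using the averaged slopes and the averages of $S$ and $W^2$ over $(b,i,j)$. Denote the results by $\hat\theta_{\rm PS\text{-}M}(\zeta)$, $\hat\theta_{\rm PS\text{-}R}(\zeta)$ and so on.

*Step 4*: extrapolate to $\zeta=-1$.

As in WMC, consistency means that the limit as $n\to\infty$, regarded as a function of $\zeta$, extrapolates to the true parameter. We keep their names for the limits.

**Theorem 1** (theorem 2 of WMC). Suppose that the assumptions of Section 2 hold and that $m\ge3$. For every $\zeta\ge0$, almost surely,

$$
\hat\theta_{\rm PS\text{-}M}(\zeta)\to s_4(\zeta),\qquad \hat\theta_{\rm PS\text{-}R}(\zeta)\to s_7(\zeta)
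$$

in model (2), and

$$
\begin{aligned}
\hat\alpha_{\rm PS\text{-}M}(\zeta)&\to s_5(\zeta),&\qquad \hat\beta_{\rm PS\text{-}M}(\zeta)&\to s_6(\zeta),\\
\hat\alpha_{\rm PS\text{-}R}(\zeta)&\to s_8(\zeta),&\qquad \hat\beta_{\rm PS\text{-}R}(\zeta)&\to s_9(\zeta)
\end{aligned}
$$

in model (3). The limits are non-random, each has a unique real analytic extension to $[-1,\infty)$, and

$$
s_4(-1)=s_7(-1)=\theta,\qquad s_5(-1)=s_8(-1)=\alpha,\qquad s_6(-1)=s_9(-1)=\beta .
$$

*Proof.* Let $U$ and $V$ be standard normal, with $X$, $U$ and $V$ independent. For $t\ge0$ define

$$
W_t=X+\{t\,g(X)\}^{1/2}U,\qquad S_t=g(X)(V-t^{1/2}U)^2. \tag{7}
$$

(a) *The pseudo-data.* Fix $b$, $j$ and $\zeta\ge0$, and put $t=(1+\zeta)/(m-1)$. The two constraints on the contrast give $\sum a_k=1$ and $\sum a_k^2=t$. Hence

$$
W^{(j)}_{b,i}(\zeta)=X_i+\{t\,g(X_i)\}^{1/2}U_i,\qquad U_i=t^{-1/2}\sum_{k\ne j}a_k\varepsilon_{i,k}.
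$$

Given $X_i$, $\varepsilon_{i,j}$ and the contrast, $U_i$ is standard normal. It is therefore standard normal and independent of $(X_i,\varepsilon_{i,j})$. With $\varepsilon_{i,j}$ in the role of $V$, the pairs (6), for $i=1,2,\dots$, are independent copies of $(W_t,S_t)$.

(b) *The limits.* For every $t\ge0$ the five moments of $(W_t,S_t)$ are finite, since $E(X^4)<\infty$. The denominators in (4) are positive, because $E(W_t^2\mid X)=X^2+t\,g(X)$ gives

$$
\begin{aligned}
E(W_t^4)^{1/2}\ge E(W_t^2)&\ge E(X^2)>0&&\text{in model (2)},\\
\operatorname{var}(W_t^2)&\ge(1+t\beta)^2\operatorname{var}(X^2)>0&&\text{in model (3)}.
\end{aligned}
$$

By the strong law and continuity, each estimator converges almost surely to the corresponding functional of $(W_t,S_t)$. Averaging over the finitely many $(b,j)$ does not change the limit.

(c) *The extrapolation.* The five moments are polynomials in $t^{1/2}$. They are even, because $U$ and $-U$ have the same law, so they are polynomials in $t$. Only the square root in $\beta_{\rm M}$ needs attention. Since $V-t^{1/2}U$ is $N(0,1+t)$ and independent of $X$, we have $E(S_t^2)/3-E(S_t)^2=(1+t)^2\operatorname{var}\{g(X)\}$, so

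$$
\beta_{\rm M}=\beta(1+t)\{\operatorname{var}(X^2)/\operatorname{var}(W_t^2)\}^{1/2}. \tag{8}
$$

By the positivity in (b), all the functionals are thus analytic on $t\ge0$, i.e. on $\zeta\ge-1$. The extensions are unique by the identity theorem.

Finally, $\zeta=-1$ is $t=0$, where

$$
W_0=X,\qquad E(S_0\mid X)=g(X).
$$

In model (2) this gives $\theta_{\rm M}=\theta_{\rm R}=\theta$. In model (3) it gives $\beta_{\rm R}=\beta$, and (8) gives $\beta_{\rm M}=\beta$. Both intercepts then equal $E\{g(X)\}-\beta E(X^2)=\alpha$. ∎

*Remark 1.* Theorem 1 concerns the exact extrapolants, which are non-linear. The five moments, however, have degree at most 2 in $\zeta$. If $\hat\mu(\zeta)$ denotes their sample values averaged over $(b,j)$, it follows that

$$
3\hat\mu(0)-3\hat\mu(1)+\hat\mu(2)
$$

converges almost surely to the five moments of $(W_0,S_0)$. Substituting this vector into (4) and (5) gives strongly consistent estimators without fitting any curve. This variant of step 4 is in the spirit of the corrected scores of Novick and Stefanski (2002).

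## 4. The simulation–extrapolation moment estimator

Ordinary SIMEX holds nothing out and requires only $m\ge2$. Its response is the sample variance $S_i$ of gene $i$. Its predictor is

$$
W_{b,i}(\zeta)=\sum_{k=1}^m\{1/m+(\zeta/m)^{1/2}c_k\}Y_{i,k},
$$

where the contrast now has length $m$. Applying step 3 to the moment functionals, with $\kappa=(m-1)/(m+1)$ and averaging over $b$, gives $\hat\theta_{\rm S\text{-}M}(\zeta)$ in model (2), and $\hat\alpha_{\rm S\text{-}M}(\zeta)$ and $\hat\beta_{\rm S\text{-}M}(\zeta)$ in model (3).

**Proposition 1** (theorem 1 of WMC). Suppose that the assumptions of Section 2 hold and that $m\ge2$.

(i) For every $\zeta\ge0$, these three estimators converge almost surely to $s_1(\zeta)$, $s_2(\zeta)$ and $s_3(\zeta)$ respectively. The limits extend analytically to $[-1,\infty)$, with $s_1(-1)=\theta$, $s_2(-1)=\alpha$ and $s_3(-1)=\beta$.

(ii) In model (3), suppose also that $E(X^8)<\infty$ and $\beta>0$. Let $\hat s$ collect the estimates at finitely many values $\zeta_l\ge0$, and let $s$ be its limit. If the extrapolation rule $H$ is differentiable at $s$, then $n^{1/2}\{H(\hat s)-H(s)\}$ has a normal limit with mean 0, possibly degenerate.

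*Proof.* As in part (a) above, $W_{b,i}(\zeta)$ has the law of $W_t$, now with $t=(1+\zeta)/m$. Given $X_i$, the response is distributed as $g(X_i)\chi^2_{m-1}/(m-1)$, so

$$
E(S_i)=E(S_0),\qquad \kappa E(S_i^2)=E\{g^2(X)\}=E(S_0^2)/3 .
$$

The moment functionals do not involve the mixed moment $E(W^2S)$. Their values are therefore those for $(W_t,S_0)$ with $\kappa=1/3$. Parts (b) and (c) apply, with the factor $1+t$ removed from (8), and prove (i).

For (ii) we use the delta method, as in Carroll *et al.* (1996). The vector $\hat s$ is a function of the average over $i$ of independent, identically distributed vectors. Their components are $S_i$ and the $W_{b,i}^2(\zeta_l)$, together with their squares in model (3), and all have finite variance. The function is differentiable at the mean, since the denominators and the radicand are positive there. The central limit theorem completes the proof. ∎

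*Remark 2.* WMC do not state the extra conditions in (ii). Eighth moments are what the central limit theorem requires of the averages of $S^2$ and $W^4$. The restriction $\beta>0$ cannot be dropped: when $\beta=0$, the estimator $\hat\beta_{\rm S\text{-}M}(\zeta)$ is never below its limit 0, so it cannot have a non-degenerate normal limit.

## 5. Discussion

The proofs show why holding out a replicate matters. For the moment estimators it is enough that the predictor and the response separately have the right distributions. The regression estimators also use $E(W^2S)$. Holding out a replicate places the *joint* distribution in the family (7), which contains the error-free problem as its end point.

The proof of theorem 1 also shows how little of normality is used. Given $X_i$ and the contrast, the five statistics are polynomials of degree at most 4 in the errors. Their expectations, and hence the theorem, are unchanged for independent, identically distributed errors whose first four moments are $0$, $1$, $0$ and $3$.

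## Appendix A: Explicit limiting values

Nothing in this appendix is needed for the proofs above. Write $g=g(X)$. Given $X$, the variables $W_t$ and $g^{1/2}(V-t^{1/2}U)$ are jointly normal, with means $X$ and 0, variances $tg$ and $(1+t)g$, and covariance $-tg$. For any jointly normal $P$ and $Q$,

$$
\operatorname{cov}(P^2,Q^2)=2\operatorname{cov}(P,Q)^2+4E(P)E(Q)\operatorname{cov}(P,Q).
$$

Consequently

$$
\begin{aligned}
E(W_t^2\mid X)&=X^2+tg,&\qquad \operatorname{var}(W_t^2\mid X)&=4tX^2g+2t^2g^2,\\
E(S_t\mid X)&=(1+t)g,&\qquad \operatorname{cov}(W_t^2,S_t\mid X)&=2t^2g^2.
\end{aligned} \tag{9}
$$

Below, $t=(1+\zeta)/(m-1)$ and $u=(1+\zeta)/m$.

### A.1. The constant coefficient of variation model

Putting $g=\theta X^2$ in (9) and taking expectations gives

$$
s_1=\frac{\theta}{1+\theta u},\qquad s_4=\frac{\theta(1+t)}{1+\theta t},\qquad s_7=\theta\,\frac{1+(1+\theta)t+3\theta t^2}{1+6\theta t+3\theta^2t^2}.
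$$

These agree with lemmas 2 and 3 of WMC.

### A.2. The quadratic model

Let $v=\operatorname{var}(X^2)$. By (9) and the law of total covariance,

$$
\begin{aligned}
D(t)&=\operatorname{var}(W_t^2)=(1+t\beta)^2v+4tE(X^2g)+2t^2E(g^2),\\
C(t)&=\operatorname{cov}(W_t^2,S_t)=(1+t)(1+t\beta)\beta v+2t^2E(g^2).
\end{aligned}
$$

The slopes have limits

$$
s_3=\beta\{v/D(u)\}^{1/2},\qquad s_6=\beta(1+t)\{v/D(t)\}^{1/2},\qquad s_9=C(t)/D(t),
$$

and the intercepts have limits

$$
\begin{aligned}
s_2&=\alpha+(\beta-s_3)E(X^2)-u\,s_3E(g),\\
s_5&=\alpha+(\beta-s_6)E(X^2)+t(1-s_6)E(g),\\
s_8&=\alpha+(\beta-s_9)E(X^2)+t(1-s_9)E(g).
\end{aligned}
$$

The expressions for $s_2$, $s_3$ and $s_9$ agree with lemmas 5 and 6 of WMC. The other three differ from their lemma 6 as printed. In their notation, $J$ should be

$$
J=\left\{\frac{2}{m-1}+\frac{1+\zeta}{(m-1)^2}\right\}\operatorname{var}(X^2),
$$

and the two intercept limits should be $\alpha+I$ and $\alpha+L$, without the further factor $1+\zeta$. None of these corrections affects the values at $\zeta=-1$.
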